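\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\dC}{\partial_{\theta}C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}{\Large\bf
TRAINABILITY OF LINEAR OPTICAL MODULES\\[1mm]
FOR ARBITRARY PURE INPUT AND TARGET STATES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
Volkoff showed that a random $m$ mode interferometer which compiles coherent light has no barren plateau when the intensity is sublinear in $m$ and not exponentially small. We give a necessary and sufficient condition that applies to all pure input and target states of finite energy. The mean square gradient of the fidelity decays subexponentially if and only if both states have weight at least $e^{-o(m)}$ on a common photon number $1\le n=o(m)$. If $n=o(m/\log m)$, the gradient is also at least $e^{-o(m)}$ with probability tending to one, and this second threshold is sharp. We also characterize inverse polynomial gradients. The results cover photon counting on Fock and squeezed inputs. For compiling a pure Gaussian state, the governing parameter is minus the logarithm of the vacuum probability, so squeezed light can avoid the plateau far above linear intensity.
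\end{abstract}

\section{Introduction}\label{sec:intro}

Programmable interferometers carry many of the trainable parameters of a quantum optical neural network. Randomly initialized qubit circuits suffer from barren plateau landscapes (BPL), on which gradients are exponentially small in the system size \cite{mcclean}. Volkoff \cite{volkoff} found that in linear optics this depends on the light sent into the circuit. For a coherent state of total intensity $E$ in $m$ modes, he estimated the mean square gradient of the compiling cost by a Bessel function. It decays exponentially if $E$ is linear in $m$ or exponentially small, and subexponentially if $E\sim am^{r}$ with $r<1$. He left open the cases of squeezed and non-Gaussian inputs, and observed that photon counting would require anticoncentration bounds for derivatives of permanents and hafnians.

Later work examined compiling with two-mode squeezed states \cite{vhs} and the energy dependence of gradients in universal bosonic circuits \cite{zz}. For passive circuits, variances of number state projectors were studied in \cite{horner}, and representation theoretic formulas for second moments were derived in \cite{mhiri,kolar}. Such formulas were applied in \cite{monb,maka} to concentration and trainability for inputs of fixed photon number. Two difficulties remain. For states of indefinite photon number, the amplitudes of different sectors interfere, and one must exclude cancellations that flatten the landscape. Also, a second moment can be dominated by rare circuits, so that it need not describe the gradient at a random initialization. The present work resolves both difficulties for fidelity cost functions.

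We first fix the model. A matrix $V\in\UU(m)$ acts on Fock space by an operator $\hat V$, which is $V^{\otimes n}$ on the $n$ photon sector $\mathrm{Sym}^{n}\mathbb{C}^{m}$. Given unit vectors $\psi$ (the input) and $\phi$ (the target) of finite mean photon number, put
\begin{equation}
A(V)=\bra{\phi}\hat V\ket{\psi},\qquad F=|A|^{2},\qquad C(\theta)=1-F(V_{+}e^{-i\theta h}V_{-}),
\label{eq:cost}
\end{equation}
where $V_{\pm}$ are independent and Haar distributed on $\UU(m)$. For coherent states this is the setting of Sec.~3 of \cite{volkoff}. (The average there is over $O(2m)$, which gives the same distribution of coherent states.) Compiling corresponds to $\phi=\psi$, and heterodyne or photon counting outcomes to coherent or Fock states $\phi$. We take $m\ge7$, and we assume that the Hermitian generator $h$ and its traceless part $h_{0}$ satisfy $\|h\|\le1$ and $\|h_{0}\|_{F}\ge1/2$. Phase shifters and beamsplitters qualify. Some condition on $h_{0}$ is needed, because $h=I$ does not change the fidelity of a number state.

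For a sequence of problems indexed by $m$, we say that $C$ is
\begin{itemize}
\item \emph{trainable in mean square} if $\EE(\dC)^{2}\ge e^{-o(m)}$;
\item \emph{typically trainable} if $|\dC|\ge e^{-o(m)}$ with probability $1-o(1)$.
\end{itemize}
The first property is the test for absence of BPL used in \cite{volkoff}. It fails exactly when the mean square is exponentially small along a subsequence. The second property implies the first. Both concern the size of the initial gradient, and not the convergence of an optimizer.

Let $p_{n}$ and $q_{n}$ be the distributions of the total photon number in $\psi$ and $\phi$. Our main result, Proposition~\ref{prop:main}, states that $C$ is trainable in mean square if and only if
\[
p_{n}q_{n}\ge e^{-o(m)}\quad\text{for some }1\le n=o(m).
\]
It further states that $C$ is typically trainable if one can take $n=o(m/\log m)$, and that no weaker condition on $p$ and $q$ guarantees this. Nothing is assumed about entanglement, Gaussianity, or the decay of $p$ and $q$ beyond finite mean. The criterion follows from explicit bounds (Propositions~\ref{prop:ms} and \ref{prop:typ}) in terms of
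\begin{equation}
w_{n}=p_{n}q_{n},\qquad d_{n}=\binom{m+n-1}{n},\qquad S=\sum_{n\ge1}\frac{w_{n}}{d_{n}},\qquad T=\sum_{n\ge1}\frac{w_{n}}{m^{n}}.
\end{equation}
Sec.~\ref{sec:gauss} evaluates the criterion for Gaussian states, and Sec.~\ref{sec:mixed} treats mixed states and general observables at bounded photon number.

Throughout, $K$ is a large absolute constant whose value may change between occurrences, and $\|\cdot\|_{2}$ and $\langle\cdot,\cdot\rangle$ refer to Haar probability measure. From $d_{n}=\prod_{j=1}^{n}(m+j-1)/j$ one has, for $n\ge1$,
\begin{equation}
\Big(\frac mn\Big)^{n}\le\frac{m^{n}}{n!}\le d_{n}\le\min\Big\{m^{n},\Big(\frac{e(m+n)}{n}\Big)^{n}\Big\},\qquad d_{n}\ge2^{n}\ \text{ if }n\le m.
\label{eq:dim}
\end{equation}
Moreover, $n^{2}/d_{n}$ is nonincreasing for $n\ge1$, because $(n+1)^{3}\le n^{2}(n+m)$. Since $\sum_{n} w_{n}\le1$, we have $T\le S\le1/m$.

For a function $f$ on $\UU(k)$ and a Hermitian matrix $X$, let $D_{X}f(V)=\frac{d}{ds}f(Ve^{-isX})|_{s=0}$. Let $|\nabla f|^{2}$ be the sum of $|D_{X}f|^{2}$ over a Frobenius orthonormal basis of the \emph{traceless} Hermitian matrices. The matrices $V=V_{+}e^{-i\theta h}V_{-}$ and $W=V_{-}$ are independent and Haar distributed, and
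\[
\dC=-D_{W^{*}hW}F(V).
\]
Conjugation acts irreducibly on the traceless matrices. Hence, for real $f$ on $\UU(m)$,
\begin{equation}
\EE_{W}(D_{W^{*}hW}f)^{2}=\frac{\|h_{0}\|_{F}^{2}}{m^{2}-1}|\nabla f|^{2}+\frac{(\tr h)^{2}}{m^{2}}(D_{I}f)^{2}.
\label{eq:avg}
\end{equation}

\section{Mean square versus typical gradients: basic example}\label{sec:toy}

The two notions of trainability already differ for $\psi=\phi=\ket{n,0,\ldots,0}$. Here $F=x^{n}$ with $x=|V_{11}|^{2}$, and one has $P(x>s)=(1-s)^{m-1}$ and $\EE x^{j}=1/d_{j}$. The gradient of $x$ is $i$ times the commutator of two rank one projections with overlap $x$. Thus $|\nabla x|^{2}=2x(1-x)$ and $D_{I}x=0$, and \eqref{eq:avg} gives
\begin{equation}
\EE(\dC)^{2}=\frac{2n^{2}\|h_{0}\|_{F}^{2}}{m^{2}-1}\Big(\frac1{d_{2n-1}}-\frac1{d_{2n}}\Big)=\frac{n\|h_{0}\|_{F}^{2}}{(m+1)d_{2n}}.
\end{equation}
By \eqref{eq:dim}, this is at least $e^{-o(m)}$ whenever $1\le n=o(m)$.

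On the other hand, $|\dC|\le2nx^{n-1/2}$, and $x\le m^{-1/2}$ with probability $1-o(1)$. On that event $|\dC|\le2n\,m^{-n/4}$. So for $m/\log m\le n=o(m)$, the cost is trainable in mean square, yet its gradient is exponentially small with probability tending to one. Sublinear intensity alone therefore does not guarantee typical trainability for general states.

\section{Variational compiling with arbitrary pure states}\label{sec:ms}

Write $A=\sum_{n}A_{n}$ with $A_{n}(V)=\bra{\phi_{n}}V^{\otimes n}\ket{\psi_{n}}$, where $\psi_{n},\phi_{n}$ are the $n$ photon components of the two states. By Schur orthogonality, the $A_{n}$ are orthogonal and $\|A_{n}\|_{2}^{2}=w_{n}/d_{n}$. Thus $S$ is the variance of $A$. A complex function can fluctuate while its modulus stays constant, as $\det V$ does. The following lemma excludes this for bosonic amplitudes. Like the second moment calculation in \cite{kolar}, it uses two copies of the representation, but it needs only the largest Casimir eigenvalue in each degree. Let $\NN=iD_{I}$, which multiplies a homogeneous polynomial in the entries of $V$ by its degree.

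\begin{lemma}\label{lem:cas}
Let $k\ge2$ and let $a=\sum_{n=0}^{N}a_{n}$ be a function on $\UU(k)$, where $a_{n}$ is a linear combination of matrix coefficients of $\mathrm{Sym}^{n}\mathbb{C}^{k}$. Then $f=|a|^{2}$ satisfies
\begin{equation}
\EE|\nabla f|^{2}\ \ge\ \frac{k-1}{2}\langle a^{2},\NN(a^{2})\rangle\ \ge\ \frac{k-1}{2}\big(\|a\|_{2}^{4}-|a_{0}|^{4}\big).
\label{eq:cas}
\end{equation}
\end{lemma}

\begin{proof}
Put $B=a^{2}$. For any $D=D_{X}$,
\[
(Df)^{2}=\tfrac12|DB|^{2}+2\re\big(\bar B(Da)^{2}\big),\qquad 2(Da)^{2}=D^{2}B-2aD^{2}a.
\]
Integration by parts gives
\begin{equation}
\EE(Df)^{2}=\tfrac12\langle B,D^{2}B\rangle-2\re\langle B,aD^{2}a\rangle.
\label{eq:ibp}
\end{equation}
Let $\mathcal L=-\sum_{X}D_{X}^{2}$, where $X$ runs over an orthonormal basis of all Hermitian matrices. Sum \eqref{eq:ibp} over this basis and subtract \eqref{eq:ibp} for $X=I$. Since $\sum_{X}(D_{X}f)^{2}=|\nabla f|^{2}+(D_{I}f)^{2}/k$, the result is
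\begin{equation}
\EE|\nabla f|^{2}\ge-\tfrac12\langle B,(\mathcal L-\NN^{2})B\rangle+2\re\langle B,a(\mathcal L-\NN^{2})a\rangle.
\label{eq:sub}
\end{equation}

On matrix coefficients of the irreducible representation with highest weight $\lambda$, the Casimir operator $\mathcal L$ equals $\sum_{i}\lambda_{i}(\lambda_{i}+k+1-2i)$. If $\lambda$ is a partition of $n$, this is at most $n^{2}+(k-1)n$, with equality for $\mathrm{Sym}^{n}\mathbb{C}^{k}$. The equality case gives
\[
2a(\mathcal L-\NN^{2})a=2(k-1)a\NN a=(k-1)\NN B.
\]
The degree $n$ part of $B$ is a combination of matrix coefficients of $(\mathbb{C}^{k})^{\otimes n}$, whose highest weights are partitions of $n$. Hence $\langle B,(\mathcal L-\NN^{2})B\rangle\le(k-1)\langle B,\NN B\rangle$. Substituting both facts in \eqref{eq:sub} proves the first inequality. For the second, note that
$\langle B,\NN B\rangle\ge\|B\|_{2}^{2}-|a_{0}|^{4}$ and $\|B\|_{2}\ge\|a\|_{2}^{2}$.
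\end{proof}

\begin{proposition}\label{prop:ms}
For all $\psi$ and $\phi$,
\begin{equation}
\frac{\|h_{0}\|_{F}^{2}}{2(m+1)}\,S(S+2w_{0})\ \le\ \EE(\dC)^{2}\ \le\ 4m^{2}(S+2^{-m}),
\label{eq:ms}
\end{equation}
and
\begin{equation}
\EE|\dC|\le2m\sqrt{(w_{0}+S)(S+2^{-m})}.
\label{eq:l1}
\end{equation}
\end{proposition}

\begin{proof}
We have $|A_{n}|\le\sqrt{w_{n}}$ and $|D_{X}A_{n}|\le n\|X\|\sqrt{w_{n}}$. The mean photon numbers are finite, so $\sum_{n}n\sqrt{w_{n}}<\infty$ and $\sum_{n}A_{n}$ converges in $C^{1}$. Apply Lemma~\ref{lem:cas} to the partial sums and pass to the limit. Since $\|A\|_{2}^{2}=w_{0}+S$ and $|A_{0}|^{2}=w_{0}$, Eq.~\eqref{eq:avg} gives the lower bound.

Let $D=D_{W^{*}hW}$ with $W$ fixed. The generator has norm at most $n$ on the $n$ photon sector. By Schur orthogonality, the functions $DA_{n}$ are orthogonal and
\begin{equation}
\|DA_{n}\|_{2}^{2}\le n^{2}w_{n}/d_{n}.
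\label{eq:DA}
\end{equation}
Splitting the sum at $n=m$ and using the monotonicity of $n^{2}/d_{n}$ gives $\|DA\|_{2}^{2}\le m^{2}(S+2^{-m})$. Now $|DF|\le2|A||DA|$. The upper bound in \eqref{eq:ms} follows from $|A|\le1$, and \eqref{eq:l1} follows from the Cauchy--Schwarz inequality.
\end{proof}

For compiling a coherent state of intensity $E$ one may take $A=e^{-E+EV_{11}}$. Expanding the exponential gives
\[
\langle A^{2},\NN(A^{2})\rangle=e^{-4E}(m-1)!\,(2E)^{2-m}I_{m}(4E),
\]
so the middle term of \eqref{eq:cas} is the general form of the Bessel factor in Proposition~1 of \cite{volkoff}. The lower bound stated there involves the smallest column norm of the generator, which is zero for a gate that leaves some mode untouched. The bound \eqref{eq:ms} remains positive for such gates.

\section{Typical gradients and photon detection}\label{sec:typ}

To bound the gradient with high probability we use the geometric mean, or Mahler measure,
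\[
M(f)=\exp\big(\EE\log|f|\big).
\]
A function on $\UU(k)$ is said to have degree at most $d$ if it is a polynomial of total degree at most $d$ in the matrix entries and their conjugates. The operators $D_{X}$ do not raise the degree. We need the following auxiliary estimates, which are proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:small}
Let $k\ge2$ and $d\ge1$, and let $f\not\equiv0$ have degree at most $d$ on $\UU(k)$. Then:
\begin{enumerate}
\item[(a)] for $0<\delta\le1/2$, one has $\delta^{Kd}M(f)\le|f|\le\delta^{-Kd}M(f)$ with probability at least $1-\delta$;
\item[(b)] $M(f)\ge k^{-Kd}\sup|f|$.
\end{enumerate}
\end{lemma}

Estimates of this kind go back to \cite{cw,nsv} for log-concave measures, and Carbery--Wright inequalities for the unitary group were proved in \cite{fgz,ahs}. We use the form above because (a) does not involve $k$. This is what will allow us to truncate the photon number.

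\begin{lemma}\label{lem:transfer}
Let $f$ be real and of degree at most $2N$ on $\UU(m)$, with $N\ge1$, and let $0<\delta\le1/2$. With probability at least $1-\delta$ over $V$ and $W$,
\[
|D_{W^{*}hW}f(V)|\ge(\delta^{N}/m)^{K}M(|\nabla f|).
\]
\end{lemma}

\begin{proof}
The function $|\nabla f|^{2}$ has degree at most $4N$. By Lemma~\ref{lem:small}(a) and $\delta/2\ge\delta^{2}$, we have $|\nabla f(V)|\ge\delta^{KN}M(|\nabla f|)$ except with probability $\delta/2$. For fixed $V$, the function $W\mapsto D_{W^{*}hW}f(V)$ has degree at most 2. By \eqref{eq:avg}, its maximum modulus is at least $|\nabla f(V)|/(2m)$. By both parts of Lemma~\ref{lem:small}, its modulus is at least $(\delta/m)^{K}|\nabla f(V)|$ except with probability $\delta/2$.
\end{proof}

The next lemma is a version of Lemma~\ref{lem:cas} for geometric means. We obtain it by working on two modes at a time, where Lemma~\ref{lem:small}(b) loses no power of $m$.

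\begin{lemma}\label{lem:geo}
Let $a$ and $f=|a|^{2}$ be as in Lemma~\ref{lem:cas}, with $k=m$ and $N\ge1$. Then
\[
M(|\nabla f|)\ge K^{-N}m^{-K}\max_{0\le n\le N}M(a_{n})\ \max_{1\le n\le N}M(a_{n}).
\]
\end{lemma}

\begin{proof}
Let $Q$ be a rank two orthogonal projection on $\mathbb{C}^{m}$, and let $G\cong\UU(2)$ be the group of unitaries that fix $\ker Q$ pointwise. The restriction of $\mathrm{Sym}^{n}\mathbb{C}^{m}$ to $G$ is a direct sum of copies of $\mathrm{Sym}^{j}\mathbb{C}^{2}$ with $j\le n$. So for each $V$, Lemma~\ref{lem:cas} with $k=2$ applies to the function $b(g)=a(Vg)$ on $G$. Its homogeneous parts are orthogonal, so $\|b\|_{2}^{2}-|b_{0}|^{2}\ge N^{-2}\|\NN b\|_{2}^{2}$. Also $\NN b(g)=iD_{Q}a(Vg)$, and traceless generators of $G$ are traceless on $\mathbb{C}^{m}$. Therefore
\[
\EE_{g}|\nabla f|^{2}(Vg)\ge\frac1{2N^{2}}\,\EE_{g}|a(Vg)|^{2}\ \EE_{g}|D_{Q}a(Vg)|^{2}.
\]
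The function averaged on the left has degree at most $4N$ on $\UU(2)$. Apply Lemma~\ref{lem:small}(b) with $k=2$ on the left and Jensen's inequality on the right. This gives
\[
\EE_{g}\log|\nabla f|(Vg)\ge-KN+\EE_{g}\log|a(Vg)|+\EE_{g}\log|D_{Q}a(Vg)|.
\]
All the logarithms are bounded above, so we may average over $V$ to obtain
\begin{equation}
\log M(|\nabla f|)\ge-KN+\log M(a)+\EE_{V}\log|D_{Q}a(V)|.
\label{eq:Q}
\end{equation}

Now take $Q=U^{*}Q_{0}U$, with $Q_{0}$ fixed and $U$ Haar distributed. For fixed $V$, the function $U\mapsto D_{Q}a(V)$ has degree at most 2 and mean $(2/m)D_{I}a(V)$. By Lemma~\ref{lem:small}(b), its geometric mean is at least $m^{-K}|\NN a(V)|$. Averaging \eqref{eq:Q} over $U$ yields
\[
M(|\nabla f|)\ge K^{-N}m^{-K}M(a)M(\NN a).
\]
Finally, the coefficients of a polynomial of degree at most $N$ in one variable are bounded in modulus by $2^{N}$ times its geometric mean on the unit circle \cite{mahler}. Apply this to $z\mapsto a(zV)$ and $z\mapsto\NN a(zV)$, and average the logarithms over $V$. We get $M(a)\ge2^{-N}M(a_{n})$ and $M(\NN a)\ge2^{-N}nM(a_{n})$ for every $n\le N$.
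\end{proof}

It remains to bound $M(A_{n})$. Two choices of states will turn out to be extremal. Given $p$ and $q$, let $\psi=\sum_{n}\sqrt{p_{n}}\chi_{n}$ and $\phi=\sum_{n}\sqrt{q_{n}}\chi_{n}$. We call this a \emph{single mode pair} if $\chi_{n}=\ket{n,0,\ldots,0}$. We call it a \emph{collision-free pair} if, for $n\le m$, the state $\chi_{n}$ has one photon in each of the first $n$ modes. For $n>m$ it may then be any $n$ photon unit vector.

\begin{lemma}\label{lem:amp}
For all $\psi$, $\phi$ and $n$, one has $M(A_{n})^{2}\ge K^{-n}w_{n}/m^{n}$. For a collision-free pair and $n\le m$, one has $M(A_{n})^{2}\ge K^{-n}w_{n}/d_{n}$.
\end{lemma}

\begin{proof}
Assume $n\ge1$ and $w_{n}>0$, since the other cases are trivial. The formula $A_{n}(Z)=\bra{\phi_{n}}Z^{\otimes n}\ket{\psi_{n}}$ defines a homogeneous holomorphic polynomial on all $m\times m$ matrices. Let $Z$ have independent standard complex Gaussian entries. It has the law of $U\,\mathrm{diag}(\sigma_{j}e^{it_{j}})\,U'$, where the singular value vector $\sigma$, the uniform phases $t_{j}$ and the Haar matrices $U,U'$ are independent. By subharmonicity, the mean of $\log|A_{n}|$ over the phases is nondecreasing in each $\sigma_{j}$. Raise every $\sigma_{j}$ to $\|Z\|$ and use the standard bound $\EE\|Z\|^{2}\le Km$. This gives
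\begin{equation}
\EE\log|A_{n}(Z)|^{2}\le\log M(A_{n})^{2}+n\log(Km).
\label{eq:gin}
\end{equation}

The theorem of Lieb and Solovej \cite{ls} states the following. If $\xi\in\mathrm{Sym}^{n}\mathbb{C}^{\ell}$ is a unit vector, $z$ is uniform on the unit sphere of $\mathbb{C}^{\ell}$, and $\Phi:[0,1]\to\mathbb{R}$ is concave, then $\EE\Phi(|\langle\xi|z^{\otimes n}\rangle|^{2})\ge\EE\Phi(|z_{1}|^{2n})$. The coefficient tensor $\bar\phi_{n}\otimes\psi_{n}$ of $A_{n}$ lies in $\mathrm{Sym}^{n}\mathbb{C}^{m^{2}}$ and has squared norm $w_{n}$. Take $z=Z/\|Z\|_{F}$ and $\Phi(x)=\log(x+\epsilon)$, and let $\epsilon\downarrow0$. By homogeneity,
\[
\EE\log|A_{n}(Z)|^{2}\ge\log w_{n}+n\,\EE\log|Z_{11}|^{2}=\log w_{n}-\gamma n,
\]
where $\gamma$ is Euler's constant. With \eqref{eq:gin}, this proves the first claim.

For a collision-free pair, $A_{n}(Z)$ is $\sqrt{w_{n}}$ times the permanent $Y_{n}$ of an $n\times n$ Gaussian matrix. Given all rows but one, $Y_{n}$ is a centered complex Gaussian. Its variance is a sum of $n$ terms, each distributed as $|Y_{n-1}|^{2}$. Concavity of the logarithm gives $\EE\log|Y_{n}|^{2}\ge\log n-\gamma+\EE\log|Y_{n-1}|^{2}$, and hence $\EE\log|Y_{n}|^{2}\ge\log n!-\gamma n$. Now use \eqref{eq:gin} and $n!/m^{n}\ge1/d_{n}$.
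\end{proof}

\begin{proposition}\label{prop:typ}
There is an absolute constant $K_{0}$ for which the following statements hold.
\begin{enumerate}
\item[(a)] Let $N\ge1$ be an integer, let $0<\delta\le1/2$, and put $\eta=(\delta^{N}/m)^{K_{0}}$. If $(N/m)^{N/2}\le\eta T$, then
\[
P\Big(|\dC|\ge\eta\sqrt{T(w_{0}+T)}\Big)\ge1-\delta.
\]
\item[(b)] If $T\ge e^{-o(m)}$, then with probability $1-o(1)$,
\begin{equation}
m^{-K_{0}}\,T^{o(1)}\sqrt{T(w_{0}+T)}\ \le\ |\dC|\ \le\ m^{2}\sqrt{S(w_{0}+S)}.
\label{eq:typ}
\end{equation}
\item[(c)] For a single mode pair, $|\dC|\le16\sqrt{mT(w_{0}+T)}$ with probability at least $1/6$. For a collision-free pair, (a) and (b) hold with $T$ replaced by $S$ throughout.
\end{enumerate}
\end{proposition}

By (c), each side of \eqref{eq:typ} is optimal for every choice of $p$ and $q$, up to a power of $m$ and an $o(1)$ change in the exponent.

\begin{proof}
(a) Put $x=\delta^{N}/m\le1/14$, and suppose $K_{0}\ge1$. Let $a=\sum_{n\le N}A_{n}$, $R=A-a$ and $D=D_{W^{*}hW}$. The terms of $T$ with $n>N$ sum to at most $m^{-N}\le\eta T\le T/2$. Lemmas~\ref{lem:geo} and \ref{lem:amp}, together with $N+1\le2^{N}$, therefore give
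\[
M\big(\big|\nabla|a|^{2}\big|\big)\ge K^{-N}m^{-K}\sqrt{T(w_{0}+T)}.
\]
By Lemma~\ref{lem:transfer}, there is an absolute constant $K_{1}$, independent of $K_{0}$, such that
\begin{equation}
\big|D|a|^{2}\big|\ge x^{K_{1}}\sqrt{T(w_{0}+T)}
\label{eq:low}
\end{equation}
except with probability $\delta/2$.

The truncation error is $DF-D|a|^{2}=2\re(\bar R\,DA+\bar a\,DR)$. By \eqref{eq:DA} and the monotonicity of $n^{2}/d_{n}$,
\[
\|a\|_{2}\le1,\qquad\|DA\|_{2}\le1,\qquad\|R\|_{2}\le d_{N}^{-1/2},\qquad\|DR\|_{2}\le Nd_{N}^{-1/2}.
\]
The expected modulus of the error is thus at most $4N(N/m)^{N/2}\le4N\eta T$. By Markov's inequality, except with probability $\delta/2$ its modulus is at most
\[
8N\delta^{-1}\eta T\le\tfrac12x^{K_{0}-2}T,
\]
where we used $N\le\delta^{-N}$ and $m^{2}\ge16$. Choose $K_{0}=K_{1}+2$. The error is then at most half the right side of \eqref{eq:low}. Since $x^{K_{1}}/2\ge\eta$, claim (a) follows.

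(b) Let $L=\log(1/T)$, so that $\log m\le L=o(m)$. Let $r=\log(m/L)$, which tends to infinity and is at most $L$. Choose $N=\lceil L/\sqrt r\rceil$ and $\delta=\exp(-r^{1/4})$. For large $m$ we have $N\le2L/\sqrt r\le L$, so
\[
(N/m)^{N/2}\le e^{-L\sqrt r/2},\qquad\eta=m^{-K_{0}}e^{-o(L)},\qquad\eta T\ge e^{-(K_{0}+2)L}.
\]
Hence (a) applies and gives the lower bound. The upper bound follows from \eqref{eq:l1} and Markov's inequality, because $S\ge T\ge2^{-m}$ for large $m$.

(c) For a single mode pair, $A=\sum_{n}\sqrt{w_{n}}V_{11}^{n}$. The event $|V_{11}|^{2}\le1/(4m)$ has probability $1-(1-1/(4m))^{m-1}\ge1/6$. Since $|DV_{11}|\le1$, on this event
\[
|A|\le\sum_{n\ge0}2^{-n}\sqrt{\frac{w_{n}}{m^{n}}}\le2\sqrt{w_{0}+T},\qquad
|DA|\le\sqrt m\sum_{n\ge1}n2^{1-n}\sqrt{\frac{w_{n}}{m^{n}}}\le4\sqrt{mT}.
\]
This proves the first assertion. For a collision-free pair, the hypothesis $(N/m)^{N/2}\le\eta S$ forces $N<m$. The terms of $S$ with $n>N$ then sum to at most $1/d_{N}\le\eta S\le S/2$. The proofs of (a) and (b) now apply with $S$ in place of $T$, using the second claim of Lemma~\ref{lem:amp}.
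\end{proof}

We can now state the main result.

\begin{proposition}\label{prop:main}
Consider the cost \eqref{eq:cost} for any sequence of pure input and target states of finite mean photon number. In each statement, $n$ may depend on $m$.
\begin{enumerate}
\item[(i)] $C$ is trainable in mean square if and only if $p_{n}q_{n}\ge e^{-o(m)}$ for some $1\le n=o(m)$.
\item[(ii)] $C$ is typically trainable if $p_{n}q_{n}\ge e^{-o(m)}$ for some $1\le n=o(m/\log m)$. For single mode pairs this condition is also necessary. For collision-free pairs, typical trainability is equivalent to the condition in (i).
\item[(iii)] The following are equivalent: $\EE(\dC)^{2}\ge m^{-O(1)}$; $|\dC|\ge m^{-O(1)}$ with probability $1-o(1)$; and $p_{n}q_{n}\ge m^{-O(1)}$ for some $1\le n=O(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:ms}, trainability in mean square is equivalent to $S\ge e^{-o(m)}$. The stated condition implies this, because $d_{n}=e^{o(m)}$ for $n=o(m)$. Conversely, suppose $S\ge e^{-o(m)}$ and let $N=\lceil\log_{2}(2/S)\rceil=o(m)$. The terms of $S$ with $n>N$ sum to at most $2^{-N}\le S/2$. So $w_{n}\ge S/(2N)$ for some $1\le n\le N$.

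(ii) The same argument with $N=\lceil\log(2/T)/\log m\rceil$ shows that the stated condition is equivalent to $T\ge e^{-o(m)}$. The claims now follow from parts (b) and (c) of Proposition~\ref{prop:typ} and from (i).

(iii) The third statement gives $T\ge m^{-O(1)}$, so it implies the second by \eqref{eq:typ}. The second clearly implies the first. By \eqref{eq:ms}, the first gives $S\ge m^{-j}$ for a fixed integer $j$ and all large $m$. The terms of $S$ with $n>j$ sum to at most $(j+1)!\,m^{-j-1}\le S/2$. So $w_{n}\ge S/(2j)$ for some $1\le n\le j$.
\end{proof}

The criterion has a simple consequence in terms of intensity. Let $\phi=\psi$ have mean photon number $E$, and suppose $p_{0}\le1-c$ for a constant $c>0$. By Markov's inequality, $p_{n}\ge c^{2}/(4E)$ for some $1\le n\le2E/c$. Hence compiling \emph{any} such state is trainable in mean square if $E=o(m)$, and typically trainable if $E=o(m/\log m)$. The states $\ket{n,0,\ldots,0}$ show that neither range can be enlarged.

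For coherent states of intensities $E_{0}$ and $E_{1}$ we have $p_{1}q_{1}=E_{0}E_{1}e^{-E_{0}-E_{1}}$. So the compiling, heterodyne and attenuated cost functions of \cite{volkoff} are typically trainable whenever $E_{0}+E_{1}=o(m)$ and $E_{0}E_{1}\ge e^{-o(m)}$.

For photon detection, $\phi$ is a Fock state with $n\ge1$ photons. The amplitude is proportional to a permanent for Fock inputs and to a hafnian for squeezed vacuum inputs. In both cases $T=p_{n}/m^{n}$, and Proposition~\ref{prop:typ} supplies the anticoncentration bounds for derivatives called for in \cite{volkoff}. For example, if $n=o(m/\log m)$, then for any $n$ photon input and output patterns,
\[
|\dC|\ge m^{-(1+o(1))n-K_{0}}
\]
with probability $1-o(1)$. If neither pattern has collisions, typical trainability extends to all $n=o(m)$. Much finer small ball estimates are now known for the values of permanents and hafnians of Gaussian matrices \cite{kl,pant,zhao}. The bounds here concern derivatives under Haar measure, and they allow arbitrary collisions.

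\section{Gaussian inputs}\label{sec:gauss}

For compiling a pure Gaussian state, the two notions of trainability coincide and depend on a single number, $\kappa=-\log p_{0}$. For a coherent state, $\kappa$ is the intensity.

\begin{proposition}\label{prop:gauss}
Let $\phi=\psi$ be a pure Gaussian state with arbitrary squeezing and displacement. Trainability in mean square and typical trainability are both equivalent to $e^{-o(m)}\le\kappa=o(m)$. The statements in Proposition~\ref{prop:main}(iii) hold if and only if $m^{-O(1)}\le\kappa=O(\log m)$. If $\kappa/\log m\to\infty$ and $\kappa=o(m)$, then with probability $1-o(1)$,
\[
|\dC|=e^{-(2+o(1))\kappa}.
\]
\end{proposition}

\begin{proof}
By the Takagi factorization, up to a passive unitary and a phase,
\[
\psi=\sqrt{p_{0}}\exp\Big(\sum_{j}\big(\tfrac12t_{j}(c_{j}^{*})^{2}+\beta_{j}c_{j}^{*}\big)\Big)\ket0,\qquad0\le t_{j}<1,\quad\beta_{j}=x_{j}+iy_{j},
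\]
where $c_{j}^{*}$ are the creation operators. Multiplying the $n$ photon component by $z^{n/2}$ replaces $(t,\beta)$ by $(zt,\sqrt z\beta)$. A Gaussian integral then gives $\sum_{n}p_{n}z^{n}=e^{\Psi(z)-\kappa}$ for $0<z\le1$, with
\[
\Psi(z)=\sum_{j}\Big(-\frac12\log(1-t_{j}^{2}z^{2})+\frac{zx_{j}^{2}}{1-t_{j}z}+\frac{zy_{j}^{2}}{1+t_{j}z}\Big),\qquad\Psi(1)=\kappa.
\]
Comparing term by term shows that $\Psi(z)\le2z\kappa$. Also $1-p_{0}\le\kappa$. Therefore
\begin{equation}
p_{n}\le\min\{\kappa,\ z^{-n}e^{-(1-2z)\kappa}\}\qquad(n\ge1).
\label{eq:gup}
\end{equation}

Next, put
\[
\epsilon=\frac{p_{1}+p_{2}}{p_{0}}=\|\beta\|^{2}+\tfrac12\|\mathrm{diag}(t)+\beta\beta^{T}\|_{F}^{2}.
\]
If $\epsilon\le1/24$, then $\sum_{j}t_{j}^{2}\le4\epsilon+2\epsilon^{2}\le6\epsilon\le1/4$, and so $\kappa\le\sum_{j}t_{j}^{2}+2\|\beta\|^{2}\le8\epsilon$. Thus in all cases
\begin{equation}
p_{1}+p_{2}\ge\tfrac1{24}e^{-\kappa}\min\{1,\kappa\}.
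\label{eq:glow}
\end{equation}
The equivalences now follow from Proposition~\ref{prop:main}. Use \eqref{eq:glow} for sufficiency, and \eqref{eq:gup} with $z=1/4$ for necessity.

For the last claim, \eqref{eq:glow} gives $T\ge e^{-2\kappa}/(Km^{2})$. Fix $0<z<1/2$. For $1\le n\le z^{2}m/2$ we have $d_{n}\ge(2/z^{2})^{n}$, so \eqref{eq:gup} gives $w_{n}/d_{n}\le2^{-n}e^{-2(1-2z)\kappa}$. The remaining terms of $S$ sum to at most $2^{-z^{2}m/2}$. Since $\kappa=o(m)$, we obtain $w_{0}+S\le3e^{-2(1-2z)\kappa}$ for large $m$. Insert these estimates in \eqref{eq:typ}, and note that $z$ can be arbitrarily small.
\end{proof}

If $k$ modes carry equally squeezed vacua of total intensity $E$ and the others are empty, then
\[
\kappa=\frac k2\log\Big(1+\frac Ek\Big).
\]
For $k=m$ the transition occurs at linear intensity, as for coherent light. For bounded $k$ and $E\ge1$, the gradient is typically inverse polynomial at every polynomial intensity, and typical trainability persists for all $E=e^{o(m)}$.

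\section{Mixed states and general Hamiltonians}\label{sec:mixed}

For mixed inputs, photon statistics cannot give a lower bound, because a state that is maximally mixed in each sector has a constant cost. One can instead compare the gradient with the total range of the cost.

\begin{proposition}\label{prop:mixed}
Let $\rho$ be a state with at most $n$ photons, where $1\le n\le m/2$, and let $H$ be any Hermitian operator on the space of at most $n$ photons. Put $f(V)=\tr(H\hat V\rho\hat V^{*})$, $\Delta=\max f-\min f$ and $C(\theta)=f(V_{+}e^{-i\theta h}V_{-})$. Then for $0<\delta\le1/2$,
\[
P\big(|\dC|\ge(\delta/m)^{Kn}\Delta\big)\ge1-\delta.
\]
\end{proposition}

\begin{proof}
Assume $\Delta>0$. Let $V_{0}$ minimize $f$, and write a maximizer as $e^{i\alpha}V_{0}g$ with $|\alpha|\le\pi/m$ and $\det g=1$. The function $t\mapsto f(e^{it}V_{0}g)$ is a trigonometric polynomial of degree at most $n$. By Bernstein's inequality, its derivative is at most $n\Delta/2$ in modulus. Hence
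\[
f(V_{0}g)-f(V_{0})\ge(1-\pi/4)\Delta\ge\Delta/5.
\]
We can write $g=e^{-iX}$ with $X$ traceless and $\|X\|\le2\pi$, so $\sup|\nabla f|\ge\Delta/(10\pi\sqrt m)$. Since $f$ has degree at most $2n$, Lemma~\ref{lem:small}(b) applied to $|\nabla f|^{2}$ gives $M(|\nabla f|)\ge m^{-Kn}\Delta$. Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

Thus, with $o(m/\log m)$ photons, every expectation value with range $\Delta\ge e^{-o(m)}$ is typically trainable. This covers photon loss before or after the module, which can be absorbed into $\rho$ or $H$. The example of Sec.~\ref{sec:toy} has $\Delta=1$, so the range of photon numbers is again optimal.

\section{Discussion}

Whether a fidelity cost is trainable in mean square depends only on the photon number distributions of the input and the target. Typical trainability also depends on how the photons are spread over the modes, but only when the relevant photon numbers lie between the scales $m/\log m$ and $m$. The two transitions found for coherent light in \cite{volkoff} are the two ways in which $p_{1}=Ee^{-E}$ can become exponentially small. A subexponentially small gradient may still be far below inverse polynomial precision. That precision suffices exactly under the stronger condition of Proposition~\ref{prop:main}(iii).

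We have not optimized the powers of $m$ in our bounds. Our arguments use Haar distributed blocks, as in \cite{volkoff}, and we do not know at what depth a random mesh of beamsplitters acquires the same thresholds. It also remains to describe which states between the single mode and collision-free extremes are typically trainable in the intermediate range of photon numbers.

\appendix
\section{Small values of polynomials on $\UU(k)$}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:small}(a)]
The proof restricts $f$ to random circles. Let $\Pi=U\,\mathrm{diag}(b)\,U^{*}$, where $U$ is Haar distributed and $b$ is uniform on $\{0,1\}^{k}$. Let $t$ be uniform on $[0,2\pi]$. We first show that every real $g\in L^{2}(\UU(k))$ satisfies
\begin{equation}
\Var g\le4\,\EE_{V,\Pi}\Var_{t}\,g(Ve^{it\Pi}).
\label{eq:poinc}
\end{equation}
For fixed $\Pi$, averaging over $t$ is an orthogonal projection on $L^{2}$. So the expectation in \eqref{eq:poinc} equals $\|g\|_{2}^{2}-\langle g,\mathcal Tg\rangle$, where $\mathcal Tg(V)=\EE_{\Pi,t}\,g(Ve^{it\Pi})$. The law of $e^{it\Pi}$ is conjugation invariant. Hence $\mathcal T$ acts on the matrix coefficients of an irreducible representation by a scalar, the mean of the normalized character. This scalar is the average of $P_{b}(\mu\cdot b=0)$ over the weights $\mu\in\mathbb{Z}^{k}$, counted with multiplicity. For $\mu\ne0$ that probability is at most $1/2$.

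In a nontrivial irreducible representation, the zero weight space has at most half the total dimension. Otherwise it would intersect its image under the discrete Fourier matrix nontrivially, and some nonzero vector would be annihilated by all diagonal and all circulant matrices. These matrices generate the Lie algebra $\mathfrak{gl}_{k}$, as one sees by taking commutators of the all-ones matrix with diagonal matrices. The vector would thus be invariant, a contradiction. So each nontrivial eigenvalue of $\mathcal T$ is at most $3/4$, and \eqref{eq:poinc} follows from the Peter--Weyl theorem.

Let $u=(2d)^{-1}\log|f|$, which is finite almost everywhere because $f$ is real analytic. For almost every $(V,\Pi)$, the function $t\mapsto f(Ve^{it\Pi})$ is a nonzero trigonometric polynomial of degree at most $d$. Factoring it gives, on this circle,
\[
\xi:=u-\EE_{t}u=\frac1{2d}\sum_{j=1}^{2d}\log|1-\zeta_{j}e^{it}|,\qquad|\zeta_{j}|\le1.
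\]
Since $|\sin(t/2)|\le|1-se^{it}|\le2$ for $0\le s\le1$, convexity yields $\EE_{t}e^{|\xi|/2}\le K$.

For $R>0$ put $v=\max(u,-R)$, which is bounded. On each circle put $v_{0}=\max(\EE_{t}u,-R)$, so that $|v-v_{0}|\le|\xi|$. For real $|\lambda|\le1/8$,
\[
\Var_{t}e^{\lambda v}\le\lambda^{2}e^{2\lambda v_{0}}\,\EE_{t}\big(\xi^{2}e^{|\xi|/4}\big),\qquad
\EE_{t}e^{2\lambda v}\ge e^{2\lambda v_{0}}e^{-\EE_{t}|\xi|/4}.
\]
Hence $\Var_{t}e^{\lambda v}\le K\lambda^{2}\EE_{t}e^{2\lambda v}$. By \eqref{eq:poinc}, the function $\Lambda(\lambda)=\EE e^{\lambda(v-\EE v)}$ satisfies
\[
(1-K\lambda^{2})\Lambda(2\lambda)\le\Lambda(\lambda)^{2}.
\]
We iterate this inequality, following Aida and Stroock \cite{as}. Since $\Lambda(2^{-j}\lambda)^{2^{j}}\to1$, there is an absolute constant $c>0$ such that
\[
\Lambda(\pm c)\le\prod_{j\ge1}(1-Kc^{2}4^{-j})^{-2^{j-1}}\le2.
\]
Therefore $P(|v-\EE v|>s)\le4e^{-cs}$, uniformly in $R$. As $u$ is finite almost everywhere, $\EE v$ stays bounded when $R\to\infty$. By monotone convergence and Fatou's lemma, $u$ is integrable and obeys the same tail bound. Taking $s=3c^{-1}\log(1/\delta)$ proves (a).
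\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}(b)]
We combine the Weyl density with a Remez inequality along a path. These ingredients are also used in \cite{ahs}. The Remez inequality we need is Lemma~1 of Kovrijkine \cite{kov}: if $g$ is analytic on $|z|<5$, $|g(0)|\ge1$, and $|g|\le e^{\tau}$ on $|z|\le4$, then
\[
\sup_{[0,1]}|g|\le(K/|J|)^{K\tau}\sup_{J}|g|
\]
for every set $J\subset[0,1]$ of positive measure $|J|$.

Normalize $f$ so that $\sup|f|=|f(V_{0})|=1$. Let $e^{iX}$ be Haar distributed, where $X$ is Hermitian with spectrum in $(-\pi,\pi]$. The function $g(s)=f(V_{0}e^{isX})$ is an exponential sum with frequencies in $[-\pi d,\pi d]$, and $|g|\le1$ on the real line. By the Phragm\'en--Lindel\"of principle, its entire extension satisfies $|g(z)|\le e^{\pi d|\mathrm{Im}\,z|}$. We may therefore take $\tau=4\pi d$. It follows that, for a suitable $\epsilon=k^{-Kd}$, the set $\{s\in[0,1]:|g(s)|<\epsilon\}$ has measure at most $1/(2k^{2})$. If $s$ is uniform on $[1-k^{-2},1]$ and independent of $X$, then
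\begin{equation}
P\big(|f(V_{0}e^{isX})|\ge\epsilon\big)\ge1/2.
\label{eq:half}
\end{equation}

The eigenvalues $\vartheta_{j}$ of $X$ have joint density proportional to $\prod_{i<j}\sin^{2}((\vartheta_{i}-\vartheta_{j})/2)$. Also $\sin(sy)\ge s\sin y$ for $0\le y\le\pi$. So for fixed $s$, the conjugation invariant law of $e^{isX}$ has density at most $s^{-k}s^{-k(k-1)}=s^{-k^{2}}\le4$ with respect to Haar measure. By \eqref{eq:half}, the set $\{|f|\ge\epsilon\}$ has Haar measure at least $1/8$. Part (a) with $\delta=1/10$ now gives $\epsilon\le10^{Kd}M(f)$, which proves (b).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{mcclean} J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, Barren plateaus in quantum neural network training landscapes, Nat. Commun. \textbf{9}, 4812 (2018).
\bibitem{volkoff} T. J. Volkoff, Efficient trainability of linear optical modules in quantum optical neural networks, arXiv:2008.09173 (2020).
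\bibitem{vhs} T. Volkoff, Z. Holmes, and A. Sornborger, Universal compiling and (no-)free-lunch theorems for continuous variable quantum learning, arXiv:2105.01049 (2021).
\bibitem{zz} B. Zhang and Q. Zhuang, Energy-dependent barren plateau in bosonic variational quantum circuits, arXiv:2305.01799 (2023).
\bibitem{horner} M. D. Horner, Mitigating the barren plateau problem in linear optics, arXiv:2510.02430 (2025).
\bibitem{mhiri} H. Mhiri, H. Thomas, L. Monbroussou, U. Chabaud, Z. Holmes, and E. Kashefi, Boson sampling beyond the dilute regime: second moments and anti-concentration, arXiv:2604.14323 (2026).
\bibitem{kolar} Z. Kolarovszki, \'A. Kaposi, Z. Zimbor\'as, and M. Oszmaniec, General framework for anticoncentration and linear cross-entropy benchmarking in photonic quantum advantage experiments, arXiv:2604.15258 (2026).
\bibitem{monb} L. Monbroussou, H. Thomas, H. Mhiri, Z. Holmes, and E. Kashefi, Classical simulation and model concentration in passive linear optics, arXiv:2607.24728 (2026).
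\bibitem{maka} A. Makarovskiy, A. Taylor, Z. Li, M. Hanks, A. Clark, M. S. Kim, I. Walmsley, and W. Clements, The trainability of photonic quantum circuits, arXiv:2607.21544 (2026).
\bibitem{cw} A. Carbery and J. Wright, Distributional and $L^{q}$ norm inequalities for polynomials over convex bodies in $\mathbb{R}^{n}$, Math. Res. Lett. \textbf{8}, 233 (2001).
\bibitem{nsv} F. Nazarov, M. Sodin, and A. Volberg, The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions, St. Petersburg Math. J. \textbf{14}, 351 (2003).
\bibitem{fgz} B. Fefferman, S. Ghosh, and W. Zhan, Anti-concentration for the unitary Haar measure and applications to random quantum circuits, arXiv:2407.19561 (2024).
\bibitem{ahs} S. Arunachalam, Q. Huang, and M. Sinha, Learning random quantum circuits and the emergence of pseudorandomness, arXiv:2609.39821 (2026).
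\bibitem{mahler} K. Mahler, An application of Jensen's formula to polynomials, Mathematika \textbf{7}, 98 (1960).
\bibitem{ls} E. H. Lieb and J. P. Solovej, Proof of the Wehrl-type entropy conjecture for symmetric $SU(N)$ coherent states, Commun. Math. Phys. \textbf{348}, 567 (2016).
\bibitem{kl} F. Koehler and P. K. Leung, Anticoncentration of the permanent in Ginibre ensembles, arXiv:2607.20329 (2026).
\bibitem{pant} P. Pant, Anticoncentration of complex Gaussian hafnians, arXiv:2609.35019 (2026).
\bibitem{zhao} H. Zhao, Local anticoncentration for Gaussian boson sampling via conditional Wishart geometry, arXiv:2610.00112 (2026).
\bibitem{as} S. Aida and D. Stroock, Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities, Math. Res. Lett. \textbf{1}, 75 (1994).
\bibitem{kov} O. Kovrijkine, Some results related to the Logvinenko--Sereda theorem, Proc. Amer. Math. Soc. \textbf{129}, 3037 (2001).
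\end{thebibliography}

\end{document}
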